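\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kh}{\hat k_n}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}

\numberwithin{equation}{section}

\begin{document}

\title[Hill estimator in all truncation regimes]{Exact conditions for asymptotic normality of the Hill estimator in all truncation regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For truncated heavy-tailed data, \cite{CS} proposed the Hill estimator with a number of order statistics chosen from the sample. \cite{C} gave sufficient conditions for its asymptotic normality under hard truncation, and left soft truncation open. We obtain necessary and sufficient conditions which cover soft, intermediate and hard truncation together, under weaker assumptions on the underlying distributions. We also identify the limit laws when the bias is not negligible. These include non-normal mixtures of normal laws, and a Gumbel component can appear which no deterministic centering removes. Finally, we show that trimming at a sample based level eliminates the bias due to truncation without increasing the asymptotic variance.
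\end{abstract}

\keywords{heavy tails, truncation, Hill estimator, random number of order statistics, asymptotic normality, second order regular variation}
\maketitle

\section{Introduction}
Many quantities in insurance, finance and telecommunications follow a power law over a long range, and the exponent $\alpha$ of that law is the first thing one wants to estimate. The standard tool is the statistic of \cite{hill}. For a positive sample with order statistics $X_{(1)}\ge\ldots\ge X_{(n)}$, it is
\begin{equation}\label{hill}
h(k,n):=\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k)}}=\frac1k\sum_{l=1}^{k-1}l\log\frac{X_{(l)}}{X_{(l+1)}}\,.
\end{equation}
For an i.i.d.\ sample whose tail is regularly varying with index $-\alpha$, and for deterministic $k$ with $1\ll k\ll n$, the asymptotic normality of $h(k,n)$ is well understood; see \cite{DR}, \cite{CM}, \cite{HT} and Chapter 3 of \cite{dHF}. The theory extends to a random $k$ which is asymptotically equivalent to a deterministic sequence, as in \cite{HW}. If $k$ remains random in the limit, normality can be lost, as \cite{DJRW} found for a minimum distance rule.

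Power laws are often cut off by a physical or contractual limit. \cite{CS} model this by the triangular array
\begin{equation}\label{model}
X_j:=H_j\one(H_j\le M_n)+(M_n+L_j)\one(H_j>M_n),\qquad 1\le j\le n\,.
\end{equation}
Here $H,H_1,H_2,\ldots$ are positive i.i.d.\ random variables whose tail $\bar F(x):=P(H>x)$ is regularly varying with index $-\alpha<0$. The overshoots $L,L_1,L_2,\ldots$ are non-negative, i.i.d.\ and independent of the $H_j$, and the unknown threshold $M_n$ tends to infinity. Write
$$
p_n:=P(H>M_n)\,.
$$
The truncation is called soft if $np_n\to0$, hard if $np_n\to\infty$, and intermediate if $np_n$ has a finite positive limit. Since a good $k$ depends on $M_n$, those authors fix $\beta,\gamma\in(0,1)$ and use
\begin{equation}\label{khat}
\kh:=\bigl[n^{1-\beta}V_n^\beta\bigr],\qquad V_n:=\sum_{j=1}^n\one(X_j>\gamma X_{(1)})\,,
\end{equation}
where $[\cdot]$ is the integer part. They prove consistency of $h(\kh,n)$ under soft truncation and, with a condition on $L$, under hard truncation. The main theorem of \cite{C} states that
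\begin{equation}\label{clt}
\sqrt{\kh}\left\{h(\kh,n)-\frac1\alpha\right\}\Longrightarrow N\left(0,\frac1{\alpha^2}\right)
\end{equation}
if
\begin{equation}\label{old}
np_n\to\infty\quad\mbox{and}\quad np_n^{2-\beta}(\log M_n)^2\to0\,,
\end{equation}
and three further assumptions on $H$ and $L$ hold. The soft regime is left there as an open problem. (We follow the arXiv version of that paper; the journal version treats tails in the Hall class.)

We determine exactly when \eqref{clt} holds. Under weaker assumptions on $H$ and $L$, the two conditions in \eqref{old} are replaced by the single condition
\begin{equation}\label{new}
np_n^{2-\beta}\to0\,,
\end{equation}
which is also necessary. The sequence $np_n$ may tend to zero, to a constant or to infinity, or may oscillate. We also give the exact condition for overshoots so heavy that they determine the size of the maximum. In that case, and whenever the truncation is not hard, $\kh$ need not be equivalent to any deterministic sequence.

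Other work on truncated tails concerns different models or estimators. \cite{AMP} and \cite{BFG} observe $H$ conditioned to lie below a threshold, and the latter prove asymptotic normality of a likelihood type estimator for deterministic $k$. Censored observations are treated by \cite{BG}, and missing extremes by \cite{ZDS}. \cite{BKS} prove asymptotic normality of a trimmed Hill estimator, with $k$ and the trimming level deterministic.

The main theorem is proved in Section \ref{sec:result}. In Section \ref{sec:second} we assume second order regular variation, make the conditions explicit, and find the limit laws with bias. Section \ref{sec:beyond} deals with thresholds for which \eqref{new} fails, and Section \ref{sec:practice} with the use of the results.

\section{Asymptotic normality in all truncation regimes}\label{sec:result}
Let the sample be given by \eqref{model}. For $t>1$ and $0<s\le1$, define
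$$
b(t):=\inf\{x:\bar F(x)\le1/t\},\qquad g_t(s):=\log\frac{b(t/s)}{b(t)}\,,
$$
\begin{equation}\label{mu}
\mu(t):=\int_0^1g_t(s)\,ds=t\int_1^\infty\bar F(xb(t))\frac{dx}x,\qquad d(t):=\mu(t)-\frac1\alpha\,.
\end{equation}
Both expressions for $\mu(t)$ equal $tE\log^+(H/b(t))$. The function $d$ is the bias of the Hill statistic in the absence of truncation. It vanishes for a Pareto law. We write $b_n(t):=\inf\{x:P(X_1>x)\le1/t\}$ for the analogue of $b$ for the truncated observations.

We shall use the following assumptions. The first two are alternatives.

{\bf Assumption I:} $np_nP\left(L\ge(\gamma^{-1}-1)M_n\right)\to0$.

{\bf Assumption II:} $E\log(1+L)<\infty$ and $n^\beta p_n\to0$.

{\bf Assumption III:} There are sets $K_n\subset\{1,\ldots,n\}$ with $P(\kh\in K_n)\to1$ such that
$$
\sqrt{v_n}\,d(n/v_n)\to0
$$
whenever $v_n\in(0,n)$ and $v_n\sim k_n$ for some $k_n\in K_n$.

Assumption I holds for every $L$ if $np_n$ is bounded, and for every $(M_n)$ if $L$ is bounded. The second half of Assumption II is weaker than \eqref{new}, because $\beta(2-\beta)<1$. Assumption III says that the ordinary bias is negligible at the values which $\kh$ is likely to take.

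\begin{theorem}\label{t1}
Suppose that Assumption III holds.

(a) Under Assumption I, \eqref{clt} holds if and only if $np_n^{2-\beta}\to0$.

(b) Under either of Assumptions I and II, \eqref{clt} holds if and only if
\begin{equation}\label{general}
\lim_{n\to\infty}\frac{np_n^2}{P\left(X_1>\gamma b_n(n/t)\right)^\beta}=0\quad\mbox{for every }t>0\,.
\end{equation}
\end{theorem}

Let us check that part (a) contains Theorem 2.1 of \cite{C}, whose hypotheses are labelled A to E. Assumptions B and C there are \eqref{old}, and imply \eqref{new}. Assumption A there implies
\begin{equation}\label{light}
np_nP(L>\vep M_n)\to0\quad\mbox{for all }\vep>0\,,
\end{equation}
and hence Assumption I. Under \eqref{light} and hard truncation, $\kh/(n\bar F(\gamma M_n)^\beta)\prob1$; see \cite{CS}, or the proof of Theorem \ref{t3} below. So $K_n$ can be taken to be a window of vanishing relative width around $n\bar F(\gamma M_n)^\beta$. For every $v_n\sim n\bar F(\gamma M_n)^\beta$, Assumptions D and E require that
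$$
\sqrt{v_n}\left\{\frac n{v_n}\bar F\left(xb(n/v_n)\right)-x^{-\alpha}\right\}
$$
tend to zero uniformly on $[1,\infty)$, and that its absolute integral against $dx/x$ over $[T,\infty)$ vanish as $n\to\infty$ and then $T\to\infty$. By \eqref{mu}, Assumption III follows.

Here is the plan of the proof. All our statistics are functions of the order statistics. We may therefore take $H_{(i)}=b(1/W_i)$, where $W_1<\ldots<W_n$ are the order statistics of $n$ independent uniform variables on $(0,1)$, and attach the overshoot $L_i$ to $H_{(i)}$. Then $H_{(i)}>x$ if and only if $W_i<\bar F(x)$. Let $h^*(k)$ be the statistic \eqref{hill} computed from the $H_{(i)}$, and put
$$
N_n:=\#\{i:W_i<p_n\},\qquad\tau_n:=\max(N_n,V_n)+1,\qquad T_n:=1/W_{\kh}\,,
$$
$$
\nu_n:=1+np_n,\qquad\kappa_n:=n^{1-\beta}\nu_n^\beta\,.
$$
Note that $\nu_n\ll\kappa_n\ll n$. The sample consists of $M_n+L_i$ for $i\le N_n$, and of $X_{(i)}=H_{(i)}$ for $i>N_n$.

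\cite{C} conditions on the number of observations above $\gamma M_n$, and must then show that this number is very close to $V_n$. We keep the idea of conditioning on the top of the sample, but stop at $\tau_n$. This is a stopping time at which $\kh$ is known exactly (Lemma \ref{l3}), and it is much smaller than $\kh$ (Lemma \ref{l2}). Together with the maximal inequalities of Lemma \ref{l1}, this gives a central limit theorem for $h^*(\kh)$ conditionally on the top of the sample (Lemma \ref{l4}). Its centering $\mu(T_n)$ is random, a device which for deterministic $k$ goes back to \cite{DR} and \cite{CM}. Lemma \ref{l5} then computes the effect of truncation.

We say that an event holds with high probability if its probability tends to one. Quantities defined only on such an event are set to zero elsewhere. The notation $\xi_n\asymp_p\eta_n$ means that $\xi_n/\eta_n$ and $\eta_n/\xi_n$ are both $O_p(1)$. We use standard facts on regular variation from Appendix B of \cite{dHF}. In particular $b$ is regularly varying with index $1/\alpha$, and $t\bar F(b(t))\to1$. By the Potter bounds there is $C<\infty$ such that, for all large $t$ and all $s\in(0,1]$,
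\begin{equation}\label{potter}
0\le g_t(s)\le C\left(1+\log(1/s)\right)\,.
\end{equation}
Hence $g_t(s)\to\alpha^{-1}\log(1/s)$ in $L^q(0,1)$ for every finite $q$, and $d(t)\to0$.

\begin{lemma}\label{l1}
Let $1\le j_n\le n$ be integers. Then
\begin{equation}\label{l1.a}
\max_{j_n\le i\le n}\left|\frac{nW_i}i-1\right|=O_p(j_n^{-1/2})\,.
\end{equation}
If $j_n=o(n)$, and $D_i:=ih^*(i)-(i-1)\mu(1/W_i)$, then
\begin{equation}\label{l1.b}
\max_{i\le j_n}|D_i|=O_p(j_n^{1/2})\,.
\end{equation}
\end{lemma}

\begin{proof}
Write $j=j_n$, and let $(\Gamma_i)$ be the arrival times of a unit rate Poisson process. The vector $(W_i)_{i\le n}$ has the law of $(\Gamma_i/\Gamma_{n+1})_{i\le n}$. Since $\Gamma_i/i$ is a reverse martingale, Doob's inequality gives $E\sup_{i\ge j}(\Gamma_i/i-1)^2\le4/j$. As $n/\Gamma_{n+1}=1+O_p(n^{-1/2})$, \eqref{l1.a} follows.

Let $\cR_i:=\sigma(W_i,\ldots,W_n)$. Given $\cR_i$, the ratios $W_l/W_i$, $l<i$, are the order statistics of $i-1$ independent uniform variables, and $ih^*(i)=\sum_{l<i}g_{1/W_i}(W_l/W_i)$. Thus
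$$
E(D_i|\cR_i)=0,\qquad E(D_j^2|\cR_j)\le j\int_0^1g_{1/W_j}(s)^2ds\,.
$$
For $i\le j$, the second formula in \eqref{hill} shows that $D_j-D_i$ is $\cR_i$-measurable. Therefore $D_i=D_j-E(D_j|\cR_i)$. Applying Doob's inequality conditionally on $\cR_j$, we get
$$
E\Bigl(\max_{i\le j}D_i^2\Bigm|\cR_j\Bigr)\le9j\int_0^1g_{1/W_j}(s)^2ds\,.
$$
Since $W_j\prob0$, the integral is bounded by a constant with high probability, by \eqref{potter}. This proves \eqref{l1.b}.
\end{proof}

For the remaining lemmas we assume I or II. Assumption III is not used in them.

\begin{lemma}\label{l2}
We have
\begin{equation}\label{l2.a}
\tau_n\asymp_p\nu_n,\quad nW_{\tau_n}\asymp_p\nu_n,\quad\frac{\nu_n}{\kh}\prob0,\quad\kh=O_p(\kappa_n),\quad\frac{nW_{\kh}}{\kh}\prob1\,.
\end{equation}
In particular $T_n\prob\infty$. Under Assumption I, moreover, $\kh\asymp_p\kappa_n$, and with high probability
\begin{equation}\label{l2.b}
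\tau_n-1=V_n=\#\{i:W_i<\bar F(\gamma X_{(1)})\}\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $m:=\min(H_{(1)},M_n)$, so that $X_{(1)}\ge m$. If $X_j>\gamma X_{(1)}$, then $H_j>\gamma m$, because either $H_j=X_j$ or $H_j>M_n$. Hence $V_n\le\#\{i:W_i<\bar F(\gamma m)\}$. By regular variation,
\begin{equation}\label{l2.c}
n\bar F(\gamma m)=(1+o_p(1))\gamma^{-\alpha}\max(nW_1,np_n)=O_p(\nu_n)\,.
\end{equation}
For each fixed $K$, the number of $i$ with $nW_i<K\nu_n$ has mean at most $K\nu_n$. It follows that $V_n=O_p(\nu_n)$, and so $\kh=O_p(\kappa_n)$.

The variable $N_n$ is binomial, so $EN_n=np_n$ and $E(N_n+1)^{-1}\le\min\{1,(np_n)^{-1}\}\le2/\nu_n$. This gives $\tau_n\asymp_p\nu_n$. Since $EW_j=j/(n+1)$, we get $nW_{\tau_n}=O_p(\nu_n)$. The matching lower bound follows from $W_{\tau_n}\ge\max(W_1,p_n)$. We always have $V_n\ge1$, and thus $\kh\ge[n^{1-\beta}]$. So the last claim in \eqref{l2.a} follows from \eqref{l1.a}.

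Under Assumption II, $\nu_n=o(n^{1-\beta})$, whence $\nu_n/\kh\prob0$. Under Assumption I, the expected number of $i\le N_n$ with $M_n+L_i\ge M_n/\gamma$ tends to zero. Hence $\gamma X_{(1)}<M_n$ with high probability. On this event $X_j>\gamma X_{(1)}$ if and only if $H_j>\gamma X_{(1)}$, and $V_n\ge N_n$. This is \eqref{l2.b}. As $V_n\ge1$, we obtain $V_n\asymp_p\nu_n$. Consequently $\kh\asymp_p\kappa_n$, and again $\nu_n/\kh\prob0$.
\end{proof}

Let $\cG_n$ be the $\sigma$-field generated by $(L_j)_{j\ge1}$, $\tau_n$, $(W_{i\wedge\tau_n})_{i\le n}$ and $W_{\kh}$.

\begin{lemma}\label{l3}
The variables $N_n$, $X_{(1)}$, $V_n$ and $\kh$ are $\cG_n$-measurable. On the event $\{\tau_n+1<\kh\}$, conditionally on $\cG_n$, the $W_i$ with $\tau_n<i<\kh$ are the order statistics of $\kh-\tau_n-1$ independent uniform variables on $(W_{\tau_n},W_{\kh})$.
\end{lemma}

\begin{proof}
Let $\cF_i$ be generated by $(L_j)_{j\ge1}$ and $W_1,\ldots,W_i$. On $\{N_n<i\}=\{W_i\ge p_n\}$, the number $N_n$ is determined by $\cF_i$. So are $X_{(1)},\ldots,X_{(i)}$, which are a rearrangement of
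$$
M_n+L_1,\ldots,M_n+L_{N_n},H_{(N_n+1)},\ldots,H_{(i)}\,.
$$
Therefore
$$
\{\tau_n\le i\}=\{W_i\ge p_n,\ X_{(i)}\le\gamma X_{(1)}\}\in\cF_i\,,
$$
and on this event $V_n$ and $\kh$ are also determined by $\cF_i$. This proves the first claim, which is trivial on $\{\tau_n=n+1\}$.

It also shows that $\{\tau_n=i,\kh=k\}\in\cF_i$. On this event, $\cG_n$ coincides with the $\sigma$-field generated by $\cF_i$ and $W_k$. The vector $(W_1,\ldots,W_n)$ is independent of $(L_j)$ and has a constant density on $\{0<w_1<\ldots<w_n<1\}$. Hence, for $i+1<k$, the conditional density of $(W_{i+1},\ldots,W_{k-1})$ given $\cF_i$ and $W_k$ is constant on $\{W_i<w_{i+1}<\ldots<w_{k-1}<W_k\}$. This is the second claim.
\end{proof}

From now on, $Z$ is a standard normal variable independent of all other variables appearing in a limit.

\begin{lemma}\label{l4}
Let $Z_n:=\kh^{1/2}\{h^*(\kh)-\mu(T_n)\}$, and let $\xi_n$ be any real $\cG_n$-measurable random variables.

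(a) If $\xi_n\Longrightarrow\xi$, then $Z_n+\xi_n\Longrightarrow Z/\alpha+\xi$.

(b) $Z_n+\xi_n\Longrightarrow Z/\alpha$ if and only if $\xi_n\prob0$.
\end{lemma}

\begin{proof}
We shall prove that, for each real $u$,
\begin{equation}\label{l4.a}
E(e^{\ii uZ_n}|\cG_n)\prob e^{-u^2/(2\alpha^2)}\,.
\end{equation}
By bounded convergence this gives
$$
Ee^{\ii u(Z_n+\xi_n)}-e^{-u^2/(2\alpha^2)}Ee^{\ii u\xi_n}\to0\,,
$$
and both claims follow from L\'evy's continuity theorem.

Write $k,\tau,T,\nu$ for $\kh,\tau_n,T_n,\nu_n$. We work on the event $\{\tau+1<k\}$, which has high probability. Set
$$
S:=1/W_\tau,\qquad r:=W_\tau/W_k,\qquad m:=k-\tau-1,\qquad\Delta:=\tau-kr\,.
$$
By Lemma \ref{l2},
\begin{equation}\label{l4.b}
r\asymp_p\nu/k\prob0,\qquad m/k\prob1,\qquad S\ge T\prob\infty\,.
\end{equation}
Since $kh^*(k)=\sum_{i<k}g_T(TW_i)$, we have $\sqrt kZ_n=\Sigma+R$, where
\begin{align*}
\Sigma&:=\sum_{\tau<i<k}\left\{g_T(TW_i)-\frac1{1-r}\int_r^1g_T(s)ds\right\}\,,\\
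R&:=\sum_{i\le\tau}g_T(TW_i)+\frac m{1-r}\int_r^1g_T(s)ds-k\int_0^1g_T(s)ds\,.
\end{align*}

By Lemma \ref{l3}, conditionally on $\cG_n$, $\Sigma$ is distributed as a sum of $m$ independent centered copies of $g_T(U)$, with $U$ uniform on $(r,1)$. By \eqref{potter} and \eqref{l4.b}, the conditional variance of $g_T(U)$ tends to $\alpha^{-2}$ in probability, and its conditional third moment is $O_p(1)$. Since $m\prob\infty$, Lyapunov's theorem, applied along almost surely convergent subsequences, gives \eqref{l4.a} with $\Sigma/\sqrt k$ in place of $Z_n$. As $R$ is $\cG_n$-measurable, it remains to show that $R=o_p(\sqrt k)$.

The identity $g_T(rs)=g_T(r)+g_S(s)$ yields
$$
\sum_{i\le\tau}g_T(TW_i)=\tau g_T(r)+\tau h^*(\tau),\qquad\int_0^rg_T(s)ds=r\{g_T(r)+\mu(S)\}\,.
$$
Also $m/(1-r)-k=-(\Delta+1)/(1-r)$. Therefore
\begin{equation}\label{l4.c}
R=\Delta\{g_T(r)+\mu(S)\}+\tau\{h^*(\tau)-\mu(S)\}-\frac{\Delta+1}{1-r}\int_r^1g_T(s)ds\,.
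\end{equation}
Given $\vep>0$, choose $K\ge1$ such that $P(\nu/K\le\tau\le K\nu)\ge1-\vep$ for large $n$. Apply \eqref{l1.a} with $j_n=\lceil\nu/K\rceil$, and \eqref{l1.b} with $j_n=\lceil K\nu\rceil$. Since $\vep$ is arbitrary and $kr=O_p(\nu)$, we get
$$
\Delta=\tau\left(1-\frac{nW_\tau}\tau\right)+kr\left(\frac{nW_k}k-1\right)=O_p(\sqrt\nu)
$$
and
\begin{equation}\label{l4.d}
\tau\{h^*(\tau)-\mu(S)\}=D_\tau-\mu(S)=O_p(\sqrt\nu)\,.
\end{equation}
Inserting these bounds in \eqref{l4.c}, and using \eqref{potter} and \eqref{l4.b}, we find
$$
R/\sqrt k=O_p\left(\sqrt r\,\{1+\log(1/r)\}\right)=o_p(1)\,.
$$
This proves \eqref{l4.a}.
\end{proof}

\begin{lemma}\label{l5}
Define the $\cG_n$-measurable variables
$$
\Lambda_n:=\sum_{i\le N_n}\log\frac{H_{(i)}}{M_n+L_i},\qquad B_n:=\kh^{1/2}d(T_n)-\kh^{-1/2}\Lambda_n\,.
$$
With high probability,
\begin{equation}\label{l5.a}
\sqrt{\kh}\left\{h(\kh,n)-\frac1\alpha\right\}=Z_n+B_n\,.
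\end{equation}
Moreover,
\begin{equation}\label{l5.b}
B_n=\kh^{1/2}d(T_n)-\left(\frac1\alpha+o_p(1)\right)np_n\kh^{-1/2}+o_p(1)\,.
\end{equation}
\end{lemma}

\begin{proof}
With high probability $\kh>N_n$. Then $X_{(\kh)}=H_{(\kh)}$ and $\kh h(\kh,n)=\kh h^*(\kh)-\Lambda_n$, which is \eqref{l5.a}. Next,
$$
\Lambda_n=\sum_{j=1}^n\log^+\frac{H_j}{M_n}-\sum_{i\le N_n}\log\left(1+\frac{L_i}{M_n}\right)\,.
$$
By the Potter bounds and dominated convergence, for $q=1,2$,
$$
E\left(\log^+\frac H{M_n}\right)^q=q\int_1^\infty\bar F(xM_n)(\log x)^{q-1}\frac{dx}x\sim\frac{q\,p_n}{\alpha^q}\,.
$$
So the first sum is $(\alpha^{-1}+o(1))np_n+O_p(\sqrt{\nu_n})$.

Under Assumption II, the second sum has mean $np_nE\log(1+L/M_n)=o(np_n)$. Under Assumption I, with high probability it is unchanged when each $L_i/M_n$ is replaced by $\min(L_i/M_n,\gamma^{-1})$, and the modified sum has mean $o(np_n)$ by bounded convergence. In both cases the second sum is $o_p(np_n)$. Since $\nu_n/\kh\prob0$, \eqref{l5.b} follows.
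\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By Lemma \ref{l2}, there are $\delta_n\to0$ such that, with high probability, $\kh\in K_n$ and $|nW_{\kh}/\kh-1|\le\delta_n$. By Assumption III,
$$
\sup\left\{\sqrt v\,|d(n/v)|:0<v<n,\ |v/k-1|\le\delta_n\mbox{ for some }k\in K_n\right\}\to0\,.
$$
Taking $v=nW_{\kh}$ gives $\kh^{1/2}d(T_n)\prob0$. By Lemmas \ref{l4}(b) and \ref{l5}, \eqref{clt} is therefore equivalent to
\begin{equation}\label{crit}
(np_n)^2/\kh\prob0\,.
\end{equation}

Under Assumption I, $\kh\asymp_p\kappa_n$. So \eqref{crit} says that
\begin{equation}\label{cn}
c_n:=\frac{np_n}{\sqrt{\kappa_n}}=\left(np_n^{2-\beta}\right)^{1/2}\left(\frac{np_n}{1+np_n}\right)^{\beta/2}
\end{equation}
tends to zero. When $np_n\ge1$, the last factor lies between $1/2$ and $1$. When $np_n<1$, both $c_n^2$ and $np_n^{2-\beta}$ are at most $n^{\beta-1}$. Thus $c_n\to0$ if and only if \eqref{new} holds. This proves (a).

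For (b), put
$$
z_n:=(n^{1+\beta}p_n^2)^{1/\beta},\qquad w_n(t):=nP\left(X_1>\gamma b_n(n/t)\right),\quad0<t<n\,.
$$
Then \eqref{crit} says that $V_n/z_n\prob\infty$, while \eqref{general} says that $w_n(t)/z_n\to\infty$ for all $t>0$. Only the law of $V_n$ matters here, so we may write $X_{(i)}=b_n(1/W_i')$ with uniform order statistics $W_1'<\ldots<W_n'$. The variable
$$
Q_n(t):=\#\{i:nW_i'<w_n(t)\}
$$
is binomial with mean $w_n(t)$ and is non-decreasing in $t$. Furthermore $V_n=Q_n(nW_1')$, and $P(nW_1'>t)\to e^{-t}$.

Suppose that \eqref{general} fails. Then $w_n(t)\le Cz_n$ along a subsequence, for some $t$ and $C$. Along it, Markov's inequality gives
$$
P(V_n\le Kz_n)\ge P(nW_1'\le t)-C/K\,.
$$
For large $K$ this is bounded away from zero, so \eqref{crit} fails.

Suppose that \eqref{general} holds. By passing to subsequences, we may assume that either $z_n\to0$ or $\inf_nz_n>0$. In the first case $V_n/z_n\to\infty$, because $V_n\ge1$. In the second, $w_n(t)\to\infty$, so $Q_n(t)/w_n(t)\prob1$. Hence $\liminf_nP(V_n>Kz_n)\ge e^{-t}$ for all $K$ and $t$. Letting $t\downarrow0$ gives \eqref{crit}.
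\end{proof}

\section{Second order regular variation}\label{sec:second}
Assumption III is easy to check when a rate for $d$ is known. For instance, in the Hall class, where $\bar F(x)=Cx^{-\alpha}(1+O(x^{\rho\alpha}))$ with $\rho<0$, we have $b(t)=(Ct)^{1/\alpha}(1+O(t^\rho))$ and so $d(t)=O(t^\rho)$. Assumption III then holds if $\sqrt{\kappa_n}(n/\kappa_n)^\rho\to0$: take $K_n=\{k:k\le C_n\kappa_n\}$ with $C_n\to\infty$ slowly enough.

When the exact order of $d$ is known, Assumption III can be dropped, and the condition on the bias becomes part of the criterion. In this section we suppose that there are $\rho\le0$ and a function $A(t)\to0$, eventually of constant sign and with $|A|$ regularly varying of index $\rho$, such that
\begin{equation}\label{2rv}
\lim_{t\to\infty}\frac{\log b(tx)-\log b(t)-\alpha^{-1}\log x}{A(t)}=\frac{x^\rho-1}\rho,\qquad x>0\,.
\end{equation}
The right side is read as $\log x$ if $\rho=0$. This is the quantile form of second order regular variation of $\bar F$; see Section 2.3 of \cite{dHF}. By Theorem B.2.18 there, $A$ can be replaced by an asymptotically equivalent function so that, for every $\vep>0$, the quotient in \eqref{2rv} differs from its limit by at most $\vep x^{1/2}$ for all large $t$ and all $x\ge1$. Putting $x=1/s$ and integrating over $s\in(0,1)$, we get
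\begin{equation}\label{dA}
d(t)\sim\frac{A(t)}{1-\rho}\,.
\end{equation}
For a Pareto law $d\equiv0$, and all that follows holds with $A\equiv0$. Define
$$
a_n:=\sqrt{\kappa_n}\,A(n/\kappa_n)\,.
$$

\begin{theorem}\label{t2}
Suppose that \eqref{2rv} and Assumption I hold. If
\begin{equation}\label{both}
np_n^{2-\beta}\to0\quad\mbox{and}\quad a_n\to0\,,
\end{equation}
then \eqref{clt} holds. If $\rho\ne-(1-\beta)/\beta$, then \eqref{both} is also necessary for \eqref{clt}.
\end{theorem}

\begin{proof}
Let $Y_n:=\kh/\kappa_n$. By Lemma \ref{l2}, $Y_n\asymp_p1$ and $T_n=(1+o_p(1))n/(\kappa_nY_n)$. By \eqref{l5.b}, \eqref{dA} and the uniform convergence theorem for regularly varying functions,
\begin{equation}\label{Bn}
B_n=(1+o_p(1))\frac{a_n}{1-\rho}Y_n^{1/2-\rho}-(1+o_p(1))\frac{c_n}\alpha Y_n^{-1/2}+o_p(1)\,,
\end{equation}
with $c_n$ as in \eqref{cn}. By Lemma \ref{l4}(b), \eqref{clt} is equivalent to $B_n\prob0$. Since \eqref{both} means that $a_n\to0$ and $c_n\to0$, sufficiency follows.

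Conversely, let $B_n\prob0$. By passing to subsequences, we may assume that $np_n$ is bounded or tends to infinity. In the first case $c_n\to0$, and \eqref{Bn} forces $a_n\to0$. In the second case,
\begin{equation}\label{ratio}
\frac{a_n}{c_n}=(1+o(1))\,p_n^{-(1-\beta)}A(p_n^{-\beta})\,.
\end{equation}
The function $x^{1-\beta}|A(x^\beta)|$ is regularly varying with index $1-\beta+\beta\rho\ne0$. So $|a_n|/c_n$ tends to zero or to infinity, and one of the two main terms in \eqref{Bn} dominates the other. The larger of $|a_n|$ and $c_n$ must then tend to zero.
\end{proof}

\begin{corollary}\label{cor}
Suppose that \eqref{2rv} holds with $\rho<-(1-\beta)/\beta$, and that
\begin{equation}\label{Ltail}
P(L>x)=O\left(P(H>x)^{1-\beta}\right),\qquad x\to\infty\,.
\end{equation}
Then $np_n^{2-\beta}\to0$ implies \eqref{clt}.
\end{corollary}

\begin{proof}
By \eqref{Ltail} and regular variation, the quantity in Assumption I is $O(np_n^{2-\beta})$. Let $q_n:=\nu_n/n$, so that $\kappa_n=nq_n^\beta$. The bound on $\rho$ gives $A(q_n^{-\beta})=o(q_n^{1-\beta})$. Hence
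$$
a_n^2=o(nq_n^{2-\beta})=o(n^{\beta-1}+np_n^{2-\beta})\,,
$$
and Theorem \ref{t2} applies.
\end{proof}

Theorem 3.1 of \cite{C} has the same bound on $\rho$. It also requires \eqref{old}, the inequality $\beta>1-1/\alpha$, and finiteness of all moments of $L$. In contrast, \eqref{Ltail} allows $L$ to have a heavier tail than $H$.

The exponent $1-\beta$ in \eqref{Ltail} cannot be lowered. To see this, let $\bar F(x)=x^{-\alpha}$ and $P(L>x)=x^{-\alpha\delta}$ for $x\ge1$, where $0<\delta<1-\beta$. Let $p_n=n^{-u}$ with
$$
\frac1{2-\beta}<u<\min\left(\frac1{1+\delta},\frac{1+\beta}2\right)\,,
$$
which is possible since $(1+\beta)(2-\beta)>2$. Then \eqref{old} and Assumptions II and III hold. We have $b_n(n)=M_n+(np_n)^{1/(\alpha\delta)}$, and $M_n=o(b_n(n))$ because $np_n^{1+\delta}\to\infty$. Thus $nP(X_1>\gamma b_n(n))\to\gamma^{-\alpha\delta}$. The ratio in \eqref{general} at $t=1$ is therefore of order $n^{1+\beta-2u}\to\infty$, and \eqref{clt} fails by Theorem \ref{t1}(b).

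We turn to the limit when the two biases are bounded but need not vanish.

\begin{theorem}\label{t3}
Suppose that \eqref{2rv} and \eqref{light} hold, and that
$$
np_n\to\theta\in[0,\infty],\qquad a_n\to a\in\mathbb R,\qquad(np_n^{2-\beta})^{1/2}\to c\in[0,\infty)\,.
$$
Then
$$
\sqrt{\kh}\left\{h(\kh,n)-\frac1\alpha\right\}\Longrightarrow\frac Z\alpha+\frac a{1-\rho}Y^{1/2-\rho}-\frac c\alpha Y^{-1/2}\,.
$$
If $\theta=\infty$, then $Y=\gamma^{-\alpha\beta}$. If $\theta<\infty$, then \eqref{light} is automatic, $c=0$, and
$$
Y=\left(\frac V{1+\theta}\right)^\beta,\qquad V:=\#\left\{i\ge1:\Gamma_i<\gamma^{-\alpha}\max(\Gamma_1,\theta)\right\}\,,
$$
where $(\Gamma_i)$ are the arrival times of a unit rate Poisson process independent of $Z$.
\end{theorem}

\begin{proof}
By \eqref{cn}, $c_n\to c$. In view of \eqref{Bn} and Lemma \ref{l4}(a), it is enough to show that $Y_n\Longrightarrow Y$. Note that $Y_n=(V_n/\nu_n)^\beta+o(1)$.

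By \eqref{light}, $X_{(1)}/\min(H_{(1)},M_n)\prob1$. So \eqref{l2.c} gives
$$
n\bar F(\gamma X_{(1)})=(1+o_p(1))\gamma^{-\alpha}\max(nW_1,np_n)\,.
$$
If $\theta=\infty$, then \eqref{l2.b} and the law of large numbers for binomial variables show that $V_n/\nu_n\prob\gamma^{-\alpha}$. If $\theta<\infty$, we use that $(nW_1,nW_i)\Longrightarrow(\Gamma_1,\Gamma_i)$ for fixed $i$, and that $\Gamma_i\ne\gamma^{-\alpha}\max(\Gamma_1,\theta)$ almost surely. By \eqref{l2.b},
$$
P(V_n\ge i)=P\left(nW_i<n\bar F(\gamma X_{(1)})\right)+o(1)\to P(V\ge i)\,.
$$
This completes the proof.
\end{proof}

For $\theta=0$ and $\theta=\infty$, the behavior of $V_n$ alone was found by \cite{CS}. When $\theta=0$, $V$ is geometric, since $P(V\ge i)=P(\Gamma_1/\Gamma_i>\gamma^\alpha)=(1-\gamma^\alpha)^{i-1}$. For every finite $\theta$, $Y$ is discrete and non-degenerate. By Cram\'er's decomposition theorem, the limit is then not normal unless $a=0$.

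Theorem \ref{t3} also shows that one value of $\rho$ has to be excluded from the necessity part of Theorem \ref{t2}. Let $\rho=-(1-\beta)/\beta$, $A(t)\sim\gamma^\alpha t^\rho/(\alpha\beta)$, $L=0$ and $np_n^{2-\beta}\to1$. By \eqref{ratio}, $a=\gamma^\alpha/(\alpha\beta)$, while $c=1$ and $Y^{1-\rho}=\gamma^{-\alpha}$. The two biases cancel, and \eqref{clt} holds although \eqref{both} does not.

\section{Beyond the critical threshold}\label{sec:beyond}
When \eqref{new} fails, one may hope to restore normality by replacing $1/\alpha$ with suitable constants. This works only up to a second critical threshold, even for a Pareto law with exponential overshoots. The reason is that the fluctuations of $X_{(1)}$ enter the truncation bias through $\kh$.

\begin{theorem}\label{t4}
Let $\bar F(x)=x^{-\alpha}$ for $x\ge1$, and let $L$ be standard exponential. Suppose that $np_n\to\infty$ and $(np_n^{2-\beta})^{1/2}/M_n\to\zeta\in[0,\infty)$. Then there are constants $m_n$ such that
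\begin{equation}\label{gumbel}
\sqrt{\kh}\left\{h(\kh,n)-m_n\right\}\Longrightarrow\frac Z\alpha-\zeta\beta\gamma^{\alpha\beta/2}G\,,
\end{equation}
where $P(G\le y)=\exp(-e^{-y})$. If $\zeta>0$, no choice of constants $m_n$ gives a normal limit.
\end{theorem}

\begin{proof}
Since $p_n=M_n^{-\alpha}$, the hypothesis gives $n=O(M_n^{2+\alpha(2-\beta)})$. Hence $\log n=o(M_n)$, and Assumption I holds. Set
$$
x_n:=M_n+\log(np_n),\qquad k_n:=n(\gamma x_n)^{-\alpha\beta},\qquad G_n:=X_{(1)}-x_n\,.
$$
Then $x_n\sim M_n$. For fixed $y$ and large $n$, $P(G_n\le y)=(1-e^{-y}/n)^n$, so $G_n\Longrightarrow G$.

By \eqref{l2.b}, with high probability $W_{V_n}<(\gamma X_{(1)})^{-\alpha}\le W_{V_n+1}$. As $V_n\asymp_p\nu_n$, \eqref{l1.a} yields
$$
V_n=n(\gamma X_{(1)})^{-\alpha}\left(1+O_p(\nu_n^{-1/2})\right)\,.
$$
Consequently
\begin{align}
\frac{\kh}{k_n}&=\left(1+\frac{G_n}{x_n}\right)^{-\alpha\beta}\left(1+O_p(\nu_n^{-1/2})\right)\nonumber\\
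&=1-\frac{\alpha\beta G_n+o_p(1)}{M_n}+O_p(\nu_n^{-1/2})\,.\label{t4.a}
\end{align}

The variable $\Lambda_n$ has the law of a sum of $n$ i.i.d.\ terms with second moment $O(p_n)$. So $\Lambda_n=\lambda_n+O_p(\sqrt{\nu_n})$, where
$$
\lambda_n:=np_n\left\{\alpha^{-1}-E\log(1+L/M_n)\right\}\sim np_n/\alpha\,.
$$
Take $m_n:=1/\alpha-\lambda_n/k_n$. Since $d\equiv0$, \eqref{l5.a} gives
$$
\sqrt{\kh}\left\{h(\kh,n)-m_n\right\}=Z_n+\lambda_n\kh^{-1/2}\left(\frac{\kh}{k_n}-1\right)+o_p(1)\,.
$$
Here $\lambda_n\kh^{-1/2}=(1+o_p(1))\alpha^{-1}\gamma^{\alpha\beta/2}(np_n^{2-\beta})^{1/2}$, and $np_n^{2-\beta}/\nu_n\to0$. By \eqref{t4.a}, the middle term equals $-\zeta\beta\gamma^{\alpha\beta/2}G_n+o_p(1)$. As $G_n$ is $\cG_n$-measurable, \eqref{gumbel} follows from Lemma \ref{l4}(a).

If other constants $m_n'$ give a weak limit, then $\sqrt{k_n}(m_n-m_n')$ is bounded, because $\kh/k_n\prob1$. That limit is therefore a translate of the one in \eqref{gumbel}. For $\zeta>0$ it is not normal, by Cram\'er's theorem.
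\end{proof}

A correction computed from the sample does not have this defect. Delete the first $V_n$ terms from the second sum in \eqref{hill}, and define
$$
\tilde h_n:=\frac1{\kh-V_n-1}\sum_{l=V_n+1}^{\kh-1}l\log\frac{X_{(l)}}{X_{(l+1)}}\,.
$$
This is the trimmed Hill statistic of \cite{BKS}, with both of its parameters now taken from \eqref{khat}. For it, the first condition in \eqref{both} disappears.

\begin{theorem}\label{t5}
Suppose that \eqref{2rv} and Assumption I hold. Then
$$
\sqrt{\kh}\left(\tilde h_n-\frac1\alpha\right)\Longrightarrow N\left(0,\frac1{\alpha^2}\right)
$$
if and only if $a_n\to0$. In particular, if $H$ is Pareto and $L$ is bounded, the convergence holds for every sequence $M_n\to\infty$.
\end{theorem}

\begin{proof}
We use the notation $k,\tau,T,S,r$ from the proof of Lemma \ref{l4}. With high probability $\tau=V_n+1>N_n$, so that $\tilde h_n$ involves no truncated observation. By \eqref{hill}, we then have $(k-\tau)\tilde h_n=kh^*(k)-\tau h^*(\tau)$. Hence
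$$
\left(1-\frac\tau k\right)\sqrt k\left(\tilde h_n-\frac1\alpha\right)=Z_n+\tilde B_n\,,
$$
where
$$
\tilde B_n:=\frac{kd(T)-\tau d(S)}{\sqrt k}-\frac{\tau\{h^*(\tau)-\mu(S)\}}{\sqrt k}
$$
is $\cG_n$-measurable. The last term is $o_p(1)$ by \eqref{l4.d}. Since $S=T/r$, \eqref{dA} and the Potter bounds give $|d(S)|\le2r^{-1/2}|d(T)|$ with high probability. As $\tau/k\asymp_pr\prob0$, it follows, as in \eqref{Bn}, that
$$
\tilde B_n=(1+o_p(1))\frac{a_n}{1-\rho}Y_n^{1/2-\rho}+o_p(1)\,.
$$
Because $Y_n\asymp_p1$, this tends to zero in probability if and only if $a_n\to0$. Lemma \ref{l4}(b) completes the proof.
\end{proof}

\section{Using the results in practice}\label{sec:practice}
Whenever \eqref{clt} holds, the interval with end points $h(\kh,n)(1\pm z\kh^{-1/2})$ covers $1/\alpha$ with limiting probability $P(|Z|\le z)$. By Theorem \ref{t1}, the same interval serves in every truncation regime, so no preliminary test for hard truncation is needed. Nor does $\beta$ have to exceed $1-1/\alpha$, a requirement which \cite{C} points out is difficult to ensure when $\alpha$ is unknown.

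Condition \eqref{new} has an observable counterpart. Under Assumption I, Lemma \ref{l2} gives
$$
V_n\kh^{-1/2}\asymp_p\nu_n\kappa_n^{-1/2}=c_n+o(1)\,.
$$
Thus \eqref{new} holds if and only if $V_n\kh^{-1/2}\prob0$. If this ratio is not small, $\tilde h_n$ should be used in place of $h(\kh,n)$.

To see how much this gains, suppose that Assumption I holds, that $p_n=n^{-u}$ with $0<u<1$, and that $|A(t)|$ is of order $t^\rho$ with $\rho<0$ and $\rho\ne-(1-\beta)/\beta$. By Theorem \ref{t2}, \eqref{clt} holds exactly when
$$
u>\max\left\{\frac1{2-\beta},\frac1{\beta(1-2\rho)}\right\}\,.
$$
The right side is at least $(1-\rho)/(1-2\rho)$ for every $\beta$. By Theorem \ref{t5}, only the second bound is needed for $\tilde h_n$, so any $u>1/(1-2\rho)$ can be handled by taking $\beta$ close to $1$. For $\rho=-1$, the number of truncated observations that can be tolerated rises from about $n^{1/3}$ to about $n^{2/3}$.

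What remains is the condition $a_n\to0$, which involves the unknown function $A$. It is the condition familiar from untruncated data, and Theorem \ref{t5} shows that it is necessary. We have not addressed how to choose $\beta$ from the sample so that it holds.

\end{document}
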